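# Splitting Compositions Without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triangular splitting of Qu, Wu and Chaffey solves $0\in A(Bx)$ from the resolvents of maximal monotone operators $A$ and $B$, provided that one factor is strongly monotone. We determine what resolvents can achieve when neither is. Every Lipschitz equation is then a problem of this form. Nevertheless, the residual can be reduced at a dimension-free rate. If a solution of size $R$ exists, an anchored triangular iteration with unit steps reaches residual $O(R/\sqrt N)$ in $N$ iterations. We find the optimal deterministic rate, up to an absolute constant, for every step-size bound of at least $1/N$.

The price is that approximate solutions must be large, and we identify the sharp constant. As $\varepsilon\to0$, residual $\varepsilon$ can be reached efficiently at a point of norm at most $(1+o(1))R^2/\varepsilon$. Reaching it at norm below $\kappa R^2/\varepsilon$, for any fixed $\kappa<1$, takes exponentially many evaluations in the dimension, even for randomized methods and subdifferential factors. With three factors, the residual itself becomes intractable. In infinite dimensions, no deterministic method converges, even weakly, to a solution of every solvable two-factor problem. An interiority condition restores bounded outputs whose weak cluster points are solutions.

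## 1. Introduction

For a sum of two maximal monotone operators, solvability is all that splitting requires. The Douglas–Rachford iteration converges weakly whenever a zero exists [4, 14], and its anchored version reduces the residual at rate $O(1/N)$ with bounded iterates [11, 13]. These facts need no regularity of either operator.

Qu, Wu and Chaffey [18] recently developed splitting methods for the composition

$$0\in A(Bx),\qquad A(Bx):=\bigcup_{y\in Bx}Ay, \tag{1.1}$$

where $A$ and $B$ are maximal monotone on a real Hilbert space $\mathcal X$. Their weakest convergence theorem assumes that one factor is strongly monotone [18, §5.2]. We ask whether solvability suffices for compositions, as it does for sums, and what can be computed if it does not.

### 1.1. Relation to existing splitting and complexity theory

Our algorithms are built from the triangular step of [18]. With a scalar coupling, this is the Chambolle–Pock step [8], which is a resolvent in a suitable metric [10], [18, §3.2]. We combine it with Halpern's anchoring [9], using the analysis of Lieder and Kim [11, 13]. Park and Ryu proved that anchoring is optimal for solvable fixed-point problems [16] and studied it on inconsistent ones [17].

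Solutions of (1.1) correspond to points of $\operatorname{zer}A\cap\operatorname{ran}B$. One may try to select such a point by solving a variational inequality over $\operatorname{zer}A$, for example with the diagonal methods of [2, 5]. The recent rates in [5] assume that the hierarchical problem has a solution and satisfies a summability condition. Here the hierarchical problem can be unsolvable although (1.1) is solvable.

A trade-off between the size of a subgradient and the displacement of its base point appears in the Brøndsted–Rockafellar theorem [6] and its monotone version [7]. Those are existence statements. We show that a trade-off of the same form is the boundary of tractability for (1.1).

Our lower bounds use resisting oracles and hidden directions, as in [15, 16, 20]. Kornowski and Shamir [12] proved the related fact that first-order methods cannot guarantee a small subgradient of a nonsmooth convex function. Ryu [19] excluded stationary frugal splittings without lifting for sums of three operators. Our impossibility theorem concerns two operators and permits arbitrary memory, step sizes and nonlinear update rules.

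### 1.2. Mechanism and consequences

Monotonicity of $B$ places almost no restriction on where its values meet $\operatorname{zer}A$. An arbitrary nonnegative 1-Lipschitz function $d$ can appear in one component of $B$ as $-d(v)^2/s$, where $s$ is an extra coordinate. This component vanishes only when $d(v)=0$, but it becomes small as $s\to\infty$. A method can therefore reduce the residual by moving far away, without approaching any solution. Our results show that in the worst case it must do so.

**Table 1.** Dimension-free guarantees when $R$ bounds a lifted solution. The first row is classical.

| problem | residual $r$ with unit steps | norm of the output | always convergent method |
|---|---|---|---|
| $0\in Ax+Bx$ | $O(R/N)$ | $O(R)$ | Douglas–Rachford |
| $0\in A(Bx)$ | $\Theta(R/\sqrt N)$ | $\Theta(R^2/r)$ | none |
| $0\in A(B(Cx))$ | no decay | – | none |

### 1.3. Contributions and organization

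1. We encode every Lipschitz equation as a composition of two monotone operators.
2. We give, to our knowledge, the first residual rate for (1.1) under solvability alone, and prove that it is optimal.
3. We show that residual times norm has the sharp tractability threshold $R^2$, and that three factors admit no dimension-free rate.
4. We prove that no deterministic method converges on all solvable instances, and give a positive result under an interiority condition.

Section 2 fixes the model and presents the encodings. Section 3 establishes the optimal rate, and Section 4 the threshold. Section 5 treats exact solutions. Appendix A contains the anchoring estimate.

## 2. The problem class and its expressive power

### 2.1. Residuals and resolvent methods

Following [18], set $\mathcal S_{A,B}:=\{(y,x):0\in Ay,\ y\in Bx\}$. Let $\mathcal C_R$ be the class of maximal monotone pairs $(A,B)$ for which some $(y^\star,x^\star)\in\mathcal S_{A,B}$ satisfies $\|y^\star\|\le R$ and $\|x^\star\|\le R$. The origin serves as the initial guess.

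A *certificate* consists of graph points $a\in Au$ and $y\in Bx$. Its *residual* is

$$r:=\max\{\|a\|,\|u-y\|\}.$$

Thus $x$ solves the perturbed inclusion $a\in A(Bx+(u-y))$, and $r=0$ gives an exact solution. If $A$ is single-valued and $L$-Lipschitz, then $\|Ay\|\le(1+L)r$.

A *resolvent method* evaluates $J_{\alpha A}=(I+\alpha A)^{-1}$ and $J_{\beta B}$. It may choose each operator, step size and argument by any rule based on the earlier answers. A randomized method also depends measurably on a random seed. Each evaluation yields a graph point, and a returned certificate must consist of points obtained in this way. This costs at most one further evaluation per factor, since any proposed point $y\in Bx$ is recovered by evaluating $J_{\beta B}$ at $x+\beta y$.

Several examples use $\mathcal X=\mathbb R\oplus\mathcal Y$, with $x=(s,v)$, and the normal cone operator

$$A_0:=N_{\{0\}\times\mathcal Y}.$$

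Write $y_0$ for the scalar component of $y$. A point $x$ solves $0\in A_0(Bx)$ exactly when some $y\in Bx$ has $y_0=0$. Every certificate for $(A_0,B)$ satisfies

$$r\ge|y_0|. \tag{2.1}$$

### 2.2. Lipschitz equations

**Theorem 2.1 (Encoding of Lipschitz equations).** *Let $d:\mathcal Y\to[0,\infty)$ be 1-Lipschitz and let $s_0>0$. On $[s_0,\infty)\times\mathcal Y$, define*

$$B_d(s,v):=\Big(-\frac{d(v)^2}{s}+N_{[s_0,\infty)}(s),\ v\Big).$$

*Then $B_d$ is maximal monotone, and $J_{\beta B_d}(\zeta,z)=(s,v)$ is given by*

$$v=\frac z{1+\beta},\qquad s=\max\Big\{s_0,\ \frac{\zeta+\sqrt{\zeta^2+4\beta d(v)^2}}2\Big\}. \tag{2.2}$$

*The solutions of $0\in A_0(B_dx)$ are the points $(s,v)$ with $s\ge s_0$ and $d(v)=0$. Every certificate with $x=(s,v)$ satisfies*

$$r\|x\|\ge d(v)^2. \tag{2.3}$$

*Proof.* Write $d=d(v)$ and $\tilde d=d(\tilde v)$. For $s,\tilde s\ge s_0$,

$$(s-\tilde s)\Big(\frac{\tilde d^2}{\tilde s}-\frac{d^2}s\Big)=\frac s{\tilde s}\tilde d^2+\frac{\tilde s}s d^2-d^2-\tilde d^2\ge-(d-\tilde d)^2\ge-\|v-\tilde v\|^2.$$

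The second component of $B_d$ contributes $\|v-\tilde v\|^2$, and the normal cone is monotone. Hence $B_d$ is monotone.

The function $s\mapsto s-\beta d(v)^2/s$ is increasing on $(0,\infty)$. Solving the scalar resolvent inclusion gives (2.2), so Minty's theorem gives maximality. Finally, every $y\in B_d(s,v)$ has $y_0\le-d(v)^2/s$, and equality is attained. This identifies the solutions and, with (2.1), proves (2.3). ∎

Taking $d=\|F\|/L$ encodes any equation $F(v)=0$ with $F$ $L$-Lipschitz. Each resolvent evaluation costs one evaluation of $F$.

**Example 2.2 (Failure in the plane).** Let $\mathcal Y=\mathbb R$, $s_0=1$ and $d(v)=|v-1|$. The solutions lie on the line $v=1$, while both resolvents preserve the line $v=0$. Any method that starts at the origin and uses only resolvents and linear combinations therefore stays at distance at least one from the solutions. This includes all the pure-composition iterations of [18].

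### 2.3. Subdifferential compositions

Convex potentials can also produce any closed solution set in the variable $v$. The construction adds a perspective term to Asplund's function [1].

**Proposition 2.3 (Convex encoding).** *For a nonempty set $Z\subset\mathcal Y\times\mathbb R$, let $d_Z(v)^2:=\inf_{(c,\rho)\in Z}(\|v-c\|^2+\rho^2)$. Define*

$$f_Z(s,v):=\tfrac12\|v\|^2-\tfrac12\big(1-\tfrac1s\big)d_Z(v)^2\qquad(s\ge1),$$

*and $f_Z:=+\infty$ for $s<1$. Then $f_Z$ is proper, lower semicontinuous and convex. The solutions of $0\in A_0(\partial f_Z(x))$ are the points $(s,v)$ with $s\ge1$ and $d_Z(v)=0$. At such a point, $(0,v)\in\partial f_Z(s,v)$.*

*Proof.* For $s\ge1$,

$$f_Z(s,v)=\sup_{(c,\rho)\in Z}\Big\{\langle v,c\rangle-\frac{\|c\|^2+\rho^2}2+\frac{\|v-c\|^2+\rho^2}{2s}\Big\}$$

is a finite supremum value of continuous convex functions. If $d_Z(v)>0$, then $f_Z(\cdot,v)$ is strictly decreasing, so no subgradient has scalar component zero. If $d_Z(v)=0$, then $d_Z(v')\le\|v'-v\|$. Hence $f_Z(s',v')\ge\frac12\|v\|^2+\langle v,v'-v\rangle$, with equality at $(s,v)$. ∎

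## 3. Anchored triangular splitting and its optimal rate

### 3.1. A vanishing coupling

We apply the reflected triangular step of [18] to $0\in tx+A(Bx)$, with a small artificial coupling $t$, and anchor it at the origin.

**Algorithm 1 (Anchored triangular iteration).** Given $N\ge1$ and $\lambda\in[1/N,N]$, set $t=1/(2N\lambda)$ and $\eta^0=\xi^0=0$. For $k=0,\dots,N-1$, compute

$$\begin{aligned}
u^k&=J_{\lambda A}(\eta^k-\lambda t\xi^k),\\
x^k&=J_{\lambda B}\big(\xi^k+\lambda(2u^k-\eta^k)\big),\\
(\eta^{k+1},\xi^{k+1})&=\tfrac{k+1}{k+2}\big(2u^k-\eta^k,\ 2x^k-\xi^k\big).
\end{aligned}$$

Return the certificate from the last two resolvent evaluations.

**Theorem 3.1 (Residual rate under solvability).** *For every $(A,B)\in\mathcal C_R$, Algorithm 1 returns a certificate with*

$$r\le\frac{6R}{\sqrt{N\lambda}},\qquad \|x\|\le6R\sqrt{N\lambda}.$$

*Proof.* Put $\tau:=\lambda^2t$. Each of $t$, $\lambda t$ and $\tau$ is at most $1/2$. Equip $\mathcal X^2$ with the Hilbert norm

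$$\begin{aligned}
\|(p,q)\|_W^2&:=\|p\|^2-2\lambda t\langle p,q\rangle+t\|q\|^2\\
&=\|p-\lambda tq\|^2+t(1-\tau)\|q\|^2\\
&=t\|q-\lambda p\|^2+(1-\tau)\|p\|^2.
\end{aligned} \tag{3.1}$$

Let $T$ map $w=(\eta,\xi)$ to $(u,x)$ through the two resolvent lines, and write $g=(g_1,g_2):=w-Tw$. The associated graph points $a\in Au$ and $y\in Bx$ satisfy

$$g_1-\lambda tg_2=\lambda(a+tx),\qquad g_2-\lambda g_1=\lambda(y-u). \tag{3.2}$$

For the differences generated by two inputs, this gives

$$\langle\Delta g,\Delta(Tw)\rangle_W=\lambda\langle\Delta a,\Delta u\rangle+\lambda t\langle\Delta y,\Delta x\rangle\ge0.$$

Thus $T$ is firmly nonexpansive in this norm, as observed in [10, 18].

The solution $w^\star=(y^\star,x^\star)$ need not be fixed by $T$, but it is the image of a nearby point. Let $h:=\lambda tx^\star/(1-\tau)$ and $\hat w:=w^\star+(h,\lambda h)$. At $\hat w$, the two resolvent arguments are $y^\star$ and $x^\star+\lambda y^\star$. Hence $T\hat w=w^\star$. By (3.1),

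$$\|w^\star\|_W\le\sqrt{5/2}\,R,\qquad N\|\hat w-w^\star\|_W=\frac{N\lambda t\|x^\star\|}{\sqrt{1-\tau}}\le\frac R{\sqrt2}.$$

The sum $E$ of the two left-hand sides is at most $2.3R$. Lemma A.1 shows that, in the last iteration, $\|Tw-w^\star\|_W\le E$ and $\|g\|_W\le E/N$.

Set $K:=\sqrt{N\lambda}\ge1$, so that $t=1/(2K^2)$. Equations (3.1) and (3.2) now give

$$\begin{aligned}
\|x\|&\le R+\frac E{\sqrt{t(1-\tau)}}\le R+2KE\le5.6\,KR,\\
\|u-y\|&\le\frac{E}{N\lambda\sqrt t}=\frac{\sqrt2E}K\le\frac{3.3\,R}K,\\
\|a\|&\le\frac E{N\lambda}+t\|x\|\le\frac{5.1\,R}K.
\end{aligned}$$

These imply the claim. ∎

### 3.2. Sharpness of the rate

The first bound below shows that the inner factor alone forces the slower rate. Its proof uses a triangular matrix with rank-one symmetric part, as in Livšic's triangular model. This matrix takes the place of the shift in [16] and accommodates adaptive steps. The second bound is the familiar alternating chain [20].

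**Theorem 3.2 (Residual lower bounds).** *Let $\dim\mathcal X\ge4N+1$, and consider a deterministic method that evaluates each resolvent at most $N$ times.*

1. *There is an instance in $\mathcal C_R$ on which $r\ge R/\sqrt{\beta_1+\dots+\beta_n}$, where $\beta_1,\dots,\beta_n$ are the steps used for $B$. Here $A$ is a fixed operator known to the method.*
2. *There is an instance in $\mathcal C_R$ on which $r\ge R/(2N+1)$.*

*Proof.* (1) Write $\mathcal X=\mathcal X_1\oplus\mathcal X_2$ with $\dim\mathcal X_1\ge2N$ and $\dim\mathcal X_2\ge N+1$. Let $A=N_{\mathcal X_2}$ and $c=\sqrt2R$.

Suppose the $k$th evaluation for $B$ has argument $z_k$ and step $\beta_k$. Put $\ell_k:=\sqrt{2\beta_k}$, and choose a unit vector $e_k\in\mathcal X_1$ orthogonal to $z_1,\dots,z_k$ and $e_1,\dots,e_{k-1}$. Solve the triangular system

$$\ell_i\Big(c+\sum_{j<i}\ell_j\omega_j\Big)+(\beta_i+\beta_k)\omega_i=\langle z_k,e_i\rangle,\qquad i=1,\dots,k. \tag{3.3}$$

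Answer with $y_k:=\sum_{i\le k}\omega_ie_i$ and $x_k:=z_k-\beta_ky_k$. The last equation of (3.3) says that $c+\sum_{j\le k}\ell_j\omega_j=0$. Consequently, (3.3) also holds for all later indices $i$ if we set $\omega_i=0$.

After the run, let $P$ be the projector onto $\operatorname{span}\{e_i\}$ and let $\ell:=\sum_i\ell_ie_i$. In the basis $(e_i)$, let $L$ be lower triangular with $L_{ii}=\beta_i$ and $L_{ij}=\ell_i\ell_j$ for $j<i$. Then

$$L+L^*=\ell\ell^{\mathsf T},\qquad Px_k=c\ell+Ly_k,\qquad\langle\ell,y_k\rangle=-c.$$

It follows that $\langle x_j,y_k\rangle+\langle x_k,y_j\rangle=-2c^2+c^2=-2R^2$ for all $j,k$. In particular,

$$\langle x_k,y_k\rangle=-R^2,\qquad\langle x_j-x_k,y_j-y_k\rangle=0.$$

Choose a unit vector $e\in\mathcal X_2$ orthogonal to every $z_k$. It is also orthogonal to every $x_k$ and $y_k$, so $\langle x_k-Re,y_k-Re\rangle=0$. The points $(x_k,y_k)$ together with $(Re,Re)$ therefore form a monotone set.

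Any maximal monotone extension $B$ of this set reproduces the run, and $(A,B)\in\mathcal C_R$ with $x^\star=y^\star=Re$. Every certificate has $u\in\mathcal X_2$. Hence $r\ge\|y_k\|\ge c/\|\ell\|$ for some $k$, which is the stated bound.

(2) Construct orthonormal vectors $e_1,\dots,e_{2N+1}$ successively, with $e_k$ orthogonal to the arguments of all evaluations numbered at most $k$. Write $y^{(j)}=\langle y,e_j\rangle$ and $c=R/\sqrt{2N+1}$. Define

$$U=\{y:y^{(1)}=c,\ y^{(2j)}=y^{(2j+1)}\ (j\le N)\},\qquad V=\{y:y^{(2j-1)}=y^{(2j)}\ (j\le N)\}.$$

Let $A=N_U$ and $B=N_V^{-1}$. This pair lies in $\mathcal C_R$, with $y^\star=c\sum_je_j$ and $x^\star=0$.

An evaluation at $z$ yields $u=P_Uz$ or $y=P_V(z/\beta)$. The $k$th answer depends only on $e_1,\dots,e_k$, and its coordinates beyond $k$ vanish. The construction is therefore consistent, and every certificate has $u^{(2N)}=u^{(2N+1)}=0$. Thus

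$$\sum_{j\le2N}(-1)^{j-1}(u-y)^{(j)}=c.$$

Cauchy–Schwarz gives $r\ge c/\sqrt{2N}\ge R/(2N+1)$. ∎

**Corollary 3.3 (Optimal rate).** *Let $\dim\mathcal X\ge4N+1$, restrict the step sizes to $(0,\Lambda]$ with $1/N\le\Lambda\le\infty$, and set $\lambda=\min\{\Lambda,N\}$. Over $\mathcal C_R$, the best worst-case residual of a deterministic method with $N$ evaluations of each resolvent lies between $R/(3\sqrt{N\lambda})$ and $6R/\sqrt{N\lambda}$.*

*Proof.* Combine Theorem 3.1 with part 1 of Theorem 3.2 if $\Lambda\le N$, and with part 2 otherwise. ∎

## 4. The norm–residual threshold

Theorem 3.1 allows $\|x\|$ to grow as the residual falls, with $r\|x\|\le36R^2$. We now show that such growth is unavoidable and that the correct constant is one.

### 4.1. Attaining the threshold

We apply the Douglas–Rachford specialization of [18] to the factors $\gamma^{-2}A+I$ and $B+\gamma^2I$, with coupling $H=I$.

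**Algorithm 2 (Regularized iteration).** Given $\gamma\in(0,1]$, set $\lambda=1/(\gamma(1+\gamma))$, $n=\lceil3\gamma^{-1}\log(5/\gamma^2)\rceil$ and $p^0=0$. For $k=0,\dots,n$, compute

$$u^k=J_{\lambda A}\Big(\frac{p^k}{1+\gamma}\Big),\qquad x^k=J_{\lambda B}\big(\lambda(2u^k-p^k)\big),\qquad p^{k+1}=u^k-\gamma x^k.$$

Return the certificate from the last two resolvent evaluations.

**Theorem 4.1 (Upper bound for the threshold).** *For every $(A,B)\in\mathcal C_R$, Algorithm 2 returns a certificate with*

$$r\le(1+7\gamma)\gamma R,\qquad\|x\|\le(1+2\gamma)R/\gamma.$$

*Thus, as $\varepsilon/R\to0$, residual $\varepsilon$ is attained at norm at most $(1+o(1))R^2/\varepsilon$ with $O\big((R/\varepsilon)\log(R/\varepsilon)\big)$ evaluations.*

*Proof.* Consider one step $p\mapsto p^+$, and put $g:=p-p^+$. Its graph points satisfy

$$a=\gamma g-\gamma^2(x+u),\qquad u-y=g+\gamma^2x. \tag{4.1}$$

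Expand $\langle\Delta g,\Delta p^+\rangle=\langle\Delta g,\Delta u\rangle-\gamma\langle\Delta g,\Delta x\rangle$. Using the first identity of (4.1) in the first term and the second identity in the second term gives

$$\begin{aligned}
\langle\Delta g,\Delta p^+\rangle&=\gamma^{-1}\langle\Delta a,\Delta u\rangle+\gamma\langle\Delta y,\Delta x\rangle+\gamma\|\Delta u\|^2+\gamma^3\|\Delta x\|^2\\
&\ge\tfrac\gamma2\|\Delta p^+\|^2.
\end{aligned}$$

Hence $\|\Delta p^+\|\le\|\Delta p\|/(1+\gamma/2)$ and $\|\Delta g\|\le\|\Delta p\|$. The map $p\mapsto u$ is firmly nonexpansive, so we also have $\|\Delta u\|\le\|\Delta p\|$ and $\|\Delta x\|\le\|\Delta p\|/\gamma$.

Let $p_\gamma$ be the unique fixed point, with graph points $a_\gamma\in Au_\gamma$ and $y_\gamma\in Bx_\gamma$. For any $(y^\star,x^\star)\in\mathcal S_{A,B}$, monotonicity and (4.1) with $g=0$ give

$$\langle x_\gamma+u_\gamma,u_\gamma-y^\star\rangle\le0,\qquad\langle u_\gamma-\gamma^2x_\gamma-y^\star,x_\gamma-x^\star\rangle\ge0. \tag{4.2}$$

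Subtracting yields

$$\gamma^2\langle x_\gamma,x_\gamma-x^\star\rangle+\langle u_\gamma+x^\star,u_\gamma-y^\star\rangle\le0. \tag{4.3}$$

Take a solution of size at most $R$ and complete the squares:

$$\gamma^2\Big\|x_\gamma-\frac{x^\star}2\Big\|^2+\Big\|u_\gamma-\frac{y^\star-x^\star}2\Big\|^2\le\frac{\gamma^2\|x^\star\|^2+\|x^\star+y^\star\|^2}4\le\Big(1+\frac\gamma2\Big)^2R^2.$$

Therefore $\gamma\|x_\gamma\|\le(1+\gamma)R$, $\|u_\gamma\|\le3R$ and $\|p_\gamma\|\le5R$.

Since $\log(1+\gamma/2)\ge\gamma/3$, the choice of $n$ gives $\|p^n-p_\gamma\|\le\gamma^2R$. In the last step, then,

$$\|g\|\le\gamma^2R,\qquad\|u-u_\gamma\|\le\gamma^2R,\qquad\|x-x_\gamma\|\le\gamma R. \tag{4.4}$$

This implies $\|x\|\le(1+2\gamma)R/\gamma$ and $\|u\|\le4R$. Substitution into (4.1) bounds the residual. ∎

### 4.2. Sharpness of the threshold

We use the standard cap estimate [3, Lemma 2.2]. If $e$ is uniform on a sphere centered at the origin of $\mathbb R^m$, $v$ is fixed and $0\le h<1$, then

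$$\mathbb P\big(\langle e,v\rangle>h\|e\|\|v\|\big)\le\exp(-mh^2/2). \tag{4.5}$$

**Theorem 4.2 (Exponential cost below the threshold).** *Let $\mathcal X=\mathbb R\oplus\mathbb R^m$ with $m\ge2$, and let $\kappa\in(0,1)$. Consider a randomized method with at most $N$ evaluations of the resolvent of $B$, at arbitrary step sizes. Set $\pi:=N\exp(-m(1-\kappa)^2/4)$.*

1. *For every $\varepsilon>0$, there is an instance $(A_0,\partial f)\in\mathcal C_R$ on which*
$$\mathbb P\big(r<\varepsilon\ \text{and}\ \|x\|<\kappa R^2/\varepsilon\big)\le\pi.$$
2. *There is an instance $(A_0,B_d)\in\mathcal C_R$ on which $\mathbb P(r\|x\|<\kappa R^2)\le\pi$.*

Part 1 applies to convex optimization data. Part 2 applies even when the method is free to choose its accuracy.

*Proof.* In each part we construct a reference operator, on which the stated event is impossible, and a family of instances indexed by a vector $e$ on a sphere.

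Fix the random seed and run the method on the reference operator. Its answers $(s_k,v_k)$ do not depend on $e$. We will check that the $k$th answer is also correct for instance $e$ unless $\langle e,v_k\rangle>h\|e\|\|v_k\|$, where $h^2\ge(1-\kappa)^2/2$. By (4.5), the two runs then coincide for all $e$ outside a set of measure at most $\pi$. Averaging over the seed gives one instance with the required probability bound.

(1) Let $M:=\kappa R^2/\varepsilon$, and let $\iota$ be the indicator function of the closed ball of radius $R$ in $\mathbb R^m$. For $\|e\|=R$, set

$$f_0(s,v):=\varepsilon\max\{M-s,0\}+\iota(v),\qquad f_e(s,v):=\max\{f_0(s,v),\ \langle e,v\rangle-(1-\kappa)R^2\}.$$

The reference operator is $\partial f_0$. Its graph points with $s<M$ have $y_0=-\varepsilon$, so (2.1) excludes the event.

Both terms in $f_e$ equal $\kappa R^2$ at $(0,e)$. Hence $(0,e)\in\partial f_e(0,e)$, and $(A_0,\partial f_e)\in\mathcal C_R$. If $\langle e,v_k\rangle\le(1-\kappa)R^2$, then $f_e=f_0$ at $(s_k,v_k)$. Since $f_e\ge f_0$ everywhere, this point is also the proximal point for $f_e$. As $\|v_k\|\le R$, we may take $h=1-\kappa$.

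(2) Let $s_0:=R(1-\sqrt\kappa)^{1/2}$. For $\|e\|=\kappa^{1/4}R$, set $d_e(v):=\min\{\sqrt\kappa R,\|v-e\|\}$. The solution $x^\star=(s_0,e)$, $y^\star=(0,e)$ shows that $(A_0,B_{d_e})\in\mathcal C_R$.

The reference operator is $B_d$ with $d\equiv\sqrt\kappa R$, for which (2.3) excludes the event. By (2.2), the $k$th answer is correct for $B_{d_e}$ unless $\|v_k-e\|<\sqrt\kappa R$. In that case,

$$2\langle e,v_k\rangle>\|v_k\|^2+(1-\sqrt\kappa)\|e\|^2\ge2h\|e\|\|v_k\|,$$

where $h^2=1-\sqrt\kappa\ge(1-\kappa)/2$. ∎

### 4.3. Three factors

A third factor can block the escape to infinity. For $0\in A(B(Cx))$, a certificate consists of $a\in Au$, $y\in Bw$ and $w'\in Cx$. Its residual is $\max\{\|a\|,\|u-y\|,\|w-w'\|\}$.

**Corollary 4.3 (No dimension-free rate for three factors).** *In the setting of Theorem 4.2, there are subdifferentials $A,B,C$ with a lifted solution whose components have norm at most $R$, on which the method attains residual below $\sqrt\kappa R$ with probability at most $\pi$.*

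*Proof.* Use the family from part 1 with $\varepsilon=M=\sqrt\kappa R$. Let $A=A_0$, and let $C$ be the projector onto $(-\infty,0]\times\mathbb R^m$, which is the gradient of a convex function. For $B=\partial f_e$, the point $x^\star=w^\star=y^\star=(0,e)$ is a lifted solution.

For the reference operator $\partial f_0$, a residual below $\varepsilon$ forces the scalar component of $w$ to be less than $M$. Then $y_0=-\varepsilon$, a contradiction. The comparison of runs in Theorem 4.2 now applies unchanged. ∎

## 5. Convergence to exact solutions

### 5.1. No method converges unconditionally

Theorem 4.2 excludes efficient methods with bounded output, but leaves room for arbitrarily slow convergence. In infinite dimensions, this too is impossible. We now let a method output any sequence $(x^k)$, with finitely many evaluations between outputs. The proof is a stage construction of the kind used in computability theory.

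**Theorem 5.1 (Impossibility of unconditional convergence).** *Let $\mathcal X=\mathbb R\oplus\ell^2$. There is a continuous linear functional $\phi$ with the following property. For every deterministic method, there is an instance $(A_0,\partial f)\in\mathcal C_3$ such that $\phi$ takes a single value on the solution set, and $\phi(x^k)$ does not converge to that value.*

*In particular, $(x^k)$ does not converge weakly to a solution. Either it is unbounded, or it has a weak cluster point that is not a solution.*

*Proof.* Write $\ell^2=\mathcal F\oplus\mathcal E$ with both summands infinite-dimensional. Choose orthonormal vectors $h_0,h_1,\dots$ in $\mathcal F$, and set $\phi(s,v):=\langle v,h_0\rangle$. We build the set $Z$ of Proposition 2.3 as a union of chains. Chain $0$ starts at $(0,1)$, and chain $j\ge1$ starts at $(h_0+h_j,1)$.

To *extend* a chain whose last point is $(c,\rho)$, append the point $(c+\rho e,\rho/2)$. Here $e\in\mathcal E$ is a unit vector orthogonal to all previously used directions and to the $v$-components of all previous answers for $B$. At each such $v$,

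$$\|v-c-\rho e\|^2+\rho^2/4\ge\|v-c\|^2+\rho^2.$$

Thus any number of extensions leaves $d_Z$, and hence $f_Z$, unchanged at the previous answers. Elsewhere, extensions can only increase $f_Z$. All previous answers therefore remain correct proximal points, also for the final set $Z$.

Run the method in stages $j=1,2,\dots$. At the start of stage $j$, extend chain $0$ once. Then repeatedly extend chain $j$ and let the method perform one evaluation or output, using the current $f_Z$. End the stage when an output has $\phi(x^k)>1/2$.

Let $Z$ be the final set and $f=f_Z$. The $\mathcal F$-component is constant along each chain, and these components are at least $\sqrt2$ apart for different chains. Hence $d_Z(v)=0$ exactly when $(v,0)$ is the limit of an infinite chain. Every infinite chain has such a limit, with $\|v\|^2\le2+4/3$. By Proposition 2.3, it supplies a solution $x^\star=(1,v)$, $y^\star=(0,v)$ of size less than $3$.

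If some stage $j$ never ends, then chain $j$ is the only infinite chain. We have $\phi=1$ on the solution set, but $\phi(x^k)\le1/2$ for all large $k$.

If every stage ends, then chain $0$ is the only infinite chain. We have $\phi=0$ on the solution set, but $\phi(x^k)>1/2$ infinitely often. ∎

### 5.2. Convergence under an interiority condition

The obstruction disappears when $\operatorname{zer}A$ meets the interior of $\operatorname{ran}B$. This holds for every solvable problem with $B$ surjective, and it requires no strong monotonicity. The proof follows the usual Tikhonov selection argument.

**Theorem 5.2 (Bounded outputs under interiority).** *Suppose that $\operatorname{zer}A\cap\operatorname{int}\operatorname{ran}B\ne\varnothing$. Run Algorithm 2 with parameters $\gamma_j\to0$, and let $y_j\in Bx_j$ be the returned graph points. Then $y_j$ converges strongly to some $\bar y\in\operatorname{zer}A$, the sequence $(x_j)$ is bounded, and every weak cluster point of $(x_j)$ solves (1.1).*

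*Proof.* The pair lies in some $\mathcal C_R$. We first study the fixed points from Theorem 4.1, for which $u_\gamma$ and $y_\gamma=u_\gamma-\gamma^2x_\gamma$ are bounded.

Take $y^\circ\in\operatorname{zer}A\cap\operatorname{int}\operatorname{ran}B$. A monotone operator is locally bounded in the interior of its domain [4, Chapter 21]. Thus there are $\rho,M>0$ such that, whenever $\|h\|\le\rho$, the set $B^{-1}(y^\circ+h)$ contains a point of norm at most $M$. If $x_\gamma\ne0$, monotonicity against such a point with $h=\rho x_\gamma/\|x_\gamma\|$ gives

$$\rho\|x_\gamma\|\le\langle x_\gamma,y_\gamma-y^\circ\rangle+M(\|y_\gamma-y^\circ\|+\rho).$$

By the first inequality of (4.2),

$$\langle x_\gamma,y_\gamma-y^\circ\rangle\le\langle x_\gamma,u_\gamma-y^\circ\rangle\le-\langle u_\gamma,u_\gamma-y^\circ\rangle.$$

Hence $x_\gamma$ is bounded.

Since $\operatorname{zer}A$ meets $\operatorname{int}\operatorname{dom}B^{-1}$, the sum $B^{-1}+N_{\operatorname{zer}A}$ is maximal monotone [4, Corollary 25.5]. Minty's theorem gives $(\bar y,\bar x)\in\mathcal S_{A,B}$ with $\nu:=-\bar x-\bar y\in N_{\operatorname{zer}A}(\bar y)$. For this solution, (4.3) implies

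$$\|u_\gamma-\bar y\|^2\le\langle\nu,u_\gamma-\bar y\rangle+\gamma^2\|\bar x\|^2/4.$$

Maximal monotone graphs are sequentially closed in the weak–strong topology. Since $a_\gamma\to0$, every weak cluster point of $u_\gamma$ as $\gamma\to0$ lies in $\operatorname{zer}A$. The right-hand side therefore has nonpositive upper limit, and $u_\gamma\to\bar y$.

By (4.1) and (4.4), $(x_j)$ is bounded and $y_j\to\bar y$. Closedness of the graph of $B$ places every weak cluster point of $(x_j)$ in $B^{-1}\bar y$. ∎

## Conclusions and future work

Solvability alone is enough to make the residual of a two-factor composition small, but not to locate a solution. The optimal rate with unit steps is $R/\sqrt N$, and $R^2/\varepsilon$ is the sharp asymptotic norm at which residual $\varepsilon$ becomes tractable. Some hypothesis beyond monotonicity is therefore necessary in any general convergence theorem for (1.1), including that of [18].

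Three questions remain. Theorems 3.2 and 5.1 concern deterministic methods, and we have not extended them to randomized ones. The hard instance in part 1 of Theorem 3.2 need not be a subdifferential, so convex data may admit a faster rate with unit steps. Finally, we do not know whether the threshold constant can be attained without the logarithmic factor in Theorem 4.1.

## Appendix A. Anchoring without a fixed point

The potential below is that of [11, 13]. The estimate replaces their fixed point by an approximate one; see [17] for related bounds.

**Lemma A.1 (Anchoring estimate).** *Let $T$ be firmly nonexpansive on a Hilbert space, and let $w^0=0$ and $w^{k+1}=\frac{k+1}{k+2}(2Tw^k-w^k)$. Suppose that $T\hat w=w^\star$, and put $E:=\|w^\star\|+N\|\hat w-w^\star\|$. Then*

$$\|Tw^{N-1}-w^\star\|\le E,\qquad\|w^{N-1}-Tw^{N-1}\|\le E/N.$$

*Proof.* Let $\hat g:=\hat w-w^\star$ and $\delta:=\|\hat g\|$. The map $2T-I$ is nonexpansive and moves $\hat w$ by $2\delta$. Hence

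$$\|w^{k+1}-\hat w\|\le\tfrac{k+1}{k+2}\big(\|w^k-\hat w\|+2\delta\big)+\tfrac1{k+2}\|\hat w\|.$$

Induction gives $\|w^k-\hat w\|\le\|\hat w\|+k\delta$. Nonexpansiveness of $T$ then proves the first estimate.

Write $p^k:=Tw^k$ and $g^k:=w^k-p^k$, and define

$$V_k:=(k+1)^2\|g^k\|^2+(k+1)\langle g^k,p^k\rangle.$$

Then $V_0=0$. The recursion reads $(k+2)(p^{k+1}+g^{k+1})=(k+1)(p^k-g^k)$, and substitution gives

$$V_k-V_{k+1}=(k+1)(k+2)\langle g^{k+1}-g^k,p^{k+1}-p^k\rangle\ge0.$$

Thus $g=g^{N-1}$ and $p=p^{N-1}$ satisfy $N\|g\|^2\le-\langle g,p\rangle$. Firm nonexpansiveness also gives $\langle g-\hat g,p-w^\star\rangle\ge0$. Consequently,

$$N\|g\|^2\le-\langle g,w^\star\rangle-\langle\hat g,p-w^\star\rangle\le\|w^\star\|\|g\|+\delta E.$$

If $\|g\|>E/N$, then $\|g\|(N\|g\|-\|w^\star\|)>\delta E$, a contradiction. ∎
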